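\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\AggHB}{\textsf{AggHB}}
\newcommand{\HB}{\textsf{HB}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{\textbf{On the Exact Complexity of Aggregated Heavy-Ball Method\\ for Smooth Convex Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated Heavy-Ball method (\AggHB) moves along a weighted sum of $m$ momentum vectors, with parameters that stay constant during the run. For smooth convex objectives, Danilova (2022) proved an $\cO(1/K)$ rate for the average of the first $K$ iterates. We determine, for every $m$, the best rate that the iterates of the method can achieve. On convex $L$-smooth functions whose initial level set has radius $D$, it is
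\[
\Theta\Big(\frac{LD^2}{K^2}\,\underbrace{\ln\cdots\ln}_{m-1}K\Big)
\]
with absolute constants, where each logarithm is truncated below at $1$. Thus every additional momentum vector adds one logarithm to the composition, and $\log^*K\pm\cO(1)$ vectors are necessary and sufficient for the optimal rate $\cO(LD^2/K^2)$. We also study the error in terms of the initial distance $R_0$ to a solution. For each tuning in a range that strictly contains the one analyzed before, we find the worst-case error of the last and of the averaged iterate up to an absolute factor. In this second measure no tuning improves on the order $LR_0^2/K$.
\end{abstract}

\section{Introduction}

Polyak's Heavy-Ball method (\HB) \cite{polyak} adds a fixed multiple of the previous step to the gradient step. Nesterov's method \cite{nesterov83} reaches the optimal rate $\cO(1/K^2)$ on smooth convex problems, but it changes its momentum parameter at every iteration. Aggregated Heavy-Ball method (\AggHB), introduced by Lucas et al.\ \cite{lucas}, keeps all parameters constant and runs $m$ momentum vectors side by side. The analysis of Danilova \cite{danilova} gives it the same $\cO(1/K)$ rate as \HB, whatever $m$ is. This leaves open how much one gains from each additional vector.

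\subsection{Motivational Example}

The following heuristic suggests the answer; it is not used in the proofs. Run \HB{} with momentum $1-\delta$ and a stepsize of order one on $f(x)=\lambda x^2/2$, where $\lambda\in(0,1]$ and $x_0=1$. For $\lambda\approx\delta/K$ the iterate moves little in $K$ steps, and the error is of order $\delta/K$. For large $\lambda$ the iterate oscillates, and its energy decays like $e^{-\delta k}$. Balancing the two gives $\delta\approx\ln K/K$ and the error $\ln K/K^2$.

Now suppose that this momentum vector only has to bring the energy down to $(\ln K/K)^2$, after which a slower one takes over. The slower vector must gain only a factor $\ln^2K$, so $\delta\approx\ln\ln K/K$ is enough for it. The argument can be repeated. We show that this cascade works for all smooth convex functions with bounded level sets, at the cost of one more vector that provides stability, and that no tuning does better.

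\subsection{Our Contributions}

We strengthen the convex case ($\mu=0$) of the main result of \cite[Theorem~2.5]{danilova}.
\begin{itemize}
\item[$\diamond$] \textbf{Optimal rate with constant parameters.} Under a stepsize condition that involves only the \emph{smallest} momentum parameter, we prove a last-iterate complexity bound for problems with bounded level sets (Theorem~\ref{thm:level}). It gives the rate $\ln\ln K/K^2$ for $m=3$, the rate $\ln\ln\ln K/K^2$ for $m=4$, and so on. For $m=1+\log^*K$ the rate is $1/K^2$, with no logarithmic factor (Corollary~\ref{cor:tuning}).
\item[$\diamond$] \textbf{Matching lower bound for every $m$.} No choice of stepsizes and momentum parameters improves these rates by more than an absolute factor (Theorem~\ref{thm:minimax}).
\item[$\diamond$] \textbf{Tight bound in terms of the initial distance.} With no assumption on level sets, we give a formula for the worst-case error at every horizon, exact up to an absolute factor (Theorem~\ref{thm:distance}). It covers all tunings allowed in \cite[Theorem~2.5]{danilova} and many more, and it applies to the last iterate as well as to the average.
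\end{itemize}

\subsection{Technical Preliminaries}

Throughout, $f:\R^n\to\R$ is convex, has an $L$-Lipschitz gradient in the Euclidean norm, and has a minimizer $x_*$. Such functions satisfy \cite[Theorem~2.1.5]{nesterov18}
\begin{equation}\label{eq:interp}
\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\la\nabla f(x),y-x\ra\le\frac L2\|y-x\|^2 .
\end{equation}
For a starting point $x_0$ we put
\[
R_0=\|x_0-x_*\|,\qquad D=\sup\{\|x-x_*\|:\ f(x)\le f(x_0)\}\in[R_0,\infty].
\]
The iterated logarithms are $\ell_0(K)=K$ and $\ell_{j+1}(K)=\max\{1,\ln\ell_j(K)\}$, and $\log^*K$ is the least $j$ with $\ell_j(K)=1$. Constants in $\cO(\cdot)$ are absolute unless a subscript shows a dependence.

\subsection{Related Work}

\paragraph{Guarantees for \HB{} on convex problems.}
Ghadimi et al.\ \cite{ghadimi} proved an $\cO(1/K)$ rate for the averaged iterate, and Sun et al.\ \cite{sun} proved it for the last iterate when $f$ is coercive. Goujaud et al.\ \cite{goujaud} used cycles to show that constant parameters do not accelerate \HB{} on strongly convex functions; sharper results appear in \cite{pasechnyuk,hernanz}. Ma and Zhang \cite{ma} showed that even predetermined time-varying parameters cannot give \HB{} the last-iterate rate $\cO(LR_0^2/K^2)$. Arjevani and Shamir \cite{arjevani} ruled out any exponent better than that of $1/K$ for stationary methods whose coefficients depend on $L$ only. Their result does not cover parameters chosen for a given horizon, which we allow in both the upper and the lower bounds.

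\paragraph{\HB{} with aggregation.}
Lucas et al.\ \cite{lucas} studied \AggHB{} on quadratics and in online optimization with bounded gradients. They also observed that Nesterov's method with constant momentum is an instance of \AggHB{} with $m=2$. Hence an accelerated tuning is already known for strongly convex problems, and we concentrate on the merely convex case. The closest work is \cite{danilova}, whose bound we recall in \eqref{eq:old}. We are not aware of an earlier $\cO(1/K^2)$ guarantee for \AggHB{} with constant parameters, or of a lower bound for its convex rate that depends on $m$.

\paragraph{Origin of the tools.}
The proof of Lemma~\ref{lem:apriori} inverts the memory kernel of the method by Kaluza's theorem \cite{kaluza}. Pairs of mutually inverse kernels are used in a similar way for equations that are nonlocal in time \cite{vergara,li}, and the resulting sum of convexity inequalities is of Zames--Falb type \cite{zames}. Huber functions are standard hard instances \cite{drori}; in \cite{ma} a Huber penalty is used, as here, to turn leftover momentum into error. Lemma~\ref{lem:diverge} adapts the roots-of-unity cycles of \cite{goujaud} to \AggHB. It borrows from \cite{pasechnyuk,hernanz} the passage from cycles to spirals and the extra coordinate that permits a start from rest, and it relies on convex interpolation as in \cite{taylor}.

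\section{Analysis of Aggregated Heavy-Ball Method}\label{sec:analysis}

Given stepsizes $\gamma_i>0$ and momentum parameters $1>\beta_1\ge\dots\ge\beta_m\ge0$, \AggHB{} starts from $x_0$ and $V_{-1}^{(i)}=0$ and iterates
\begin{equation}\label{eq:method}
V_k^{(i)}=\beta_iV_{k-1}^{(i)}+\nabla f(x_k),\qquad x_{k+1}=x_k-\frac1m\sum_{i=1}^m\gamma_iV_k^{(i)},\qquad k\ge0 .
\end{equation}
We write $g_k=\nabla f(x_k)$, $f_k=f(x_k)-f(x_*)$, $\overline x_K=\frac1{K+1}\sum_{k=0}^Kx_k$, and
\begin{gather*}
\delta_i=1-\beta_i,\qquad a_i=\frac{\gamma_i}m,\qquad A=\sum_ia_i,\qquad b_i=\frac{a_i}A,\\
h_j=\sum_ia_i\beta_i^j,\qquad F_k=\sum_{j=0}^{k-1}h_j,\qquad F=\lim_{k\to\infty}F_k=\sum_i\frac{a_i}{\delta_i},
\end{gather*}
with $0^0=1$. Note that $\delta_1\le\dots\le\delta_m$, that $F_k$ is nondecreasing, and that $F_k/k$ is nonincreasing and at most $A$. In this notation, the convex case of \cite[Theorem~2.5]{danilova} reads
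\begin{equation}\label{eq:old}
f(\overline x_K)-f(x_*)\le\frac{4R_0^2}{FK}\qquad\text{if}\quad F\le\frac1{4L}\quad\text{and}\quad F\sum_i\frac{a_i\beta_i(1-\beta_i^{K+1})}{\delta_i^2}\le\frac{\delta_1}{48L^2}.
\end{equation}
We work under one of the following two conditions:
\begin{gather}
F\le\frac1L,\tag{C1}\label{C1}\\
\delta_m\le\frac{b_m}3\quad\text{and}\quad A\le\frac{\delta_m^2}{12L}.\tag{C2}\label{C2}
\end{gather}
The first is weaker than the hypothesis of \eqref{eq:old}. The second does not involve $\beta_1,\dots,\beta_{m-1}$, so it lets $F$ be arbitrarily large. For equal stepsizes $\gamma_i\equiv\gamma$ it says that $1-\beta_m\le\frac1{3m}$ and $\gamma\le\frac{(1-\beta_m)^2}{12L}$. Each condition provides a nonincreasing energy.\footnote{All proofs are in Appendix~\ref{app}.}

\begin{lemma}\label{lem:energy}
(i) Under \eqref{C1}, the quantity $\widetilde E_k=f_k+\frac12\sum_ia_i\beta_i\|V_{k-1}^{(i)}\|^2$ satisfies
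\[
\widetilde E_{k+1}\le\widetilde E_k-\tfrac12\sum_ia_i\delta_i\|V_k^{(i)}\|^2 .
\]
(ii) Let $T_k=\frac12\sum_ia_i\|V_k^{(i)}\|^2$, $W_k=\frac{\delta_m}{4L}\|V_k^{(m)}-V_{k-1}^{(m)}\|^2$ and $E_k=f_k+T_k+W_k$. Under \eqref{C2},
\[
E_{k+1}\le E_k-d_k,\qquad\text{where}\quad d_k=\tfrac12\sum_ia_i\delta_i\|V_k^{(i)}\|^2+\tfrac12\delta_mW_k .
\]
Moreover, $E_0\le2f_0\le LR_0^2$ and $\sum_{k\ge0}\|g_k\|^2\le2LR_0^2/A$.
\end{lemma}

\subsection{Convex Case}

The worst-case behavior in terms of $R_0$ is governed by
\[
J=\min\{k\ge1:\ kF_k\ge1/L\},
\]
which is roughly the time the method needs to reach the bottom of a quadratic of curvature $L$. The next lemma shows that the momentum never exceeds, in order, what can be gathered in $J$ steps.

\begin{lemma}\label{lem:apriori}
Under \eqref{C1} or \eqref{C2}, for all $i$, $k$ and $K\ge1$,
\[
\|V_k^{(i)}\|\le8LJR_0,\qquad\sum_{k=0}^{K-1}f_k\le6(LJR_0)^2F_K .
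\]
\end{lemma}

\begin{theorem}\label{thm:distance}
Let $K\ge1$ and $\Psi_K=\min\{1,\ LJ^2F_K/K\}$.
\begin{itemize}
\item[(i)] Under \eqref{C1} or \eqref{C2},
\[
\max\{f(x_K),f(\overline x_K)\}-f(x_*)\le40\,LR_0^2\,\Psi_K .
\]
\item[(ii)] For arbitrary $m,\gamma_i,\beta_i$ and $R_0>0$ there are a convex $L$-smooth $f:\R\to\R$ and a point $x_0$ at distance $R_0$ from its unique minimizer such that
\[
\min\{f(x_K),f(\overline x_K)\}-f(x_*)\ge2^{-14}LR_0^2\,\Psi_K\ge2^{-14}LR_0^2/K .
\]
\end{itemize}
\end{theorem}

By part (ii), the bound in (i) is never worse than \eqref{eq:old} by more than an absolute factor. The larger range of stepsizes can give an unbounded gain. For example, take $m=2$, $(\beta_1,\beta_2)=(1-\delta,0)$ with $\delta\le1/2$, and $(\gamma_1,\gamma_2)=(s\delta/L,s/L)$. For $K\ge1/\delta$, \eqref{eq:old} requires $s=\cO(\delta)$ and gives at best the order $LR_0^2/(\delta K)$. Theorem~\ref{thm:distance} allows $s=1$, for which $J\le2$, and gives $160LR_0^2/K$ for every $\delta$.

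Part (ii) also shows that no tuning accelerates in terms of $R_0$. In the hard instance, the method gathers momentum on a steep slope and is carried far along a nearly flat one. This can only happen when the level set is large, which suggests using $D$ instead.

\subsection{Convex Case with Bounded Level Sets}

In this subsection we assume \eqref{C2} and $D<\infty$, and we set $\delta_{m+1}=1$. The main observation is that momentum vectors with small $\delta_i$ stay close to each other, however large they are.

\begin{lemma}\label{lem:close}
For all $k\ge0$ and $l\le i$ we have $\|x_k-x_*\|\le2D$ and $\|V_k^{(l)}-V_k^{(i)}\|\le12\,\delta_iD/a_1$.
\end{lemma}

Consequently, while the energy is above the threshold
\[
\tau_i=\frac1A\Big(\frac{96\,\delta_iD}{b_1}\Big)^2,
\]
the friction of the $i$-th vector also damps all the slower ones.

\begin{lemma}\label{lem:halving}
Let $\eta>0$ and $E_s\le\eta$. Then $E_{s+N}\le\eta/2$ in each of the following cases:
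\[
\text{(a)}\ \ \eta\ge\tau_i\ \text{ and }\ N\ge\frac{100}{b_i\delta_i}\ \text{ for some }i\le m;\qquad
\text{(b)}\ \ N\ge512\Big(\frac1{b_1\delta_1}+\frac{\delta_1D^2}{a_1\eta}\Big).
\]
\end{lemma}

Repeated halving yields the complexity bound.

\begin{theorem}\label{thm:level}
Assume \eqref{C2} and $D<\infty$. For every $\varepsilon>0$ we have $f(x_k)-f(x_*)\le\varepsilon$ for all $k\ge K$, where
\begin{equation}\label{eq:complexity}
K=\cO\left(\frac{\delta_1D^2}{a_1\varepsilon}+\sum_{i=1}^m\frac1{b_i\delta_i}\ln\frac{2\delta_{i+1}}{b_i\delta_i}\right).
\end{equation}
\end{theorem}

The logarithms in \eqref{eq:complexity} contain ratios of consecutive $\delta_i$ and do not contain $\varepsilon$. This is what makes the following tuning effective.

\begin{corollary}\label{cor:tuning}
For every $b\in(0,1]$ there are $\Lambda$ and $K_0$, depending only on $b$, with the following property. Let $K\ge K_0$ and $2\le m\le1+\log^*K$. Take weights with $\sum_ib_i=1$, $b_m\ge b$, and $b_i\ge b2^{-i}$ for $i<m$. Set
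\[
\delta_i=\frac{\Lambda4^i\ell_{m-i}(K)}K\quad(i<m),\qquad\delta_m=\frac b3,\qquad\gamma_i=\frac{m\,b_i\,\delta_m^2}{12L}\quad(i\le m).
\]
Then for all $k\ge K$
\[
f(x_k)-f(x_*)=\cO_b\Big(\frac{LD^2\,\ell_{m-1}(K)}{K^2}\Big).
\]
\end{corollary}

The tuning does not use $D$. With $b_i=2^{-i-1}$ for $i<m$ one can take $b=1/2$, so the constants are absolute. With $b_i=b=1/m$ all stepsizes are equal. Hence the original single-stepsize method of \cite{lucas} attains the same rate for each fixed $m$, with constants depending on $m$.

\subsection{Lower Bounds}

For fixed $L$ and a fixed tuning, let
\[
\err_K=\sup\ \sup_{k\ge K}\frac{f(x_k)-f(x_*)}{LD^2},
\]
where the outer supremum is over all dimensions, all convex $L$-smooth $f$, and all $x_0,x_*$ with $0<D<\infty$. As in \cite{arjevani}, an accuracy counts as reached once the iterates keep it. No condition on the parameters is assumed in this subsection. There are two obstructions. First, a large stepsize requires one strongly damped momentum vector.

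\begin{lemma}\label{lem:diverge}
If $LA>4$ or $\delta_m\le LA/40$, then $f(x_k)\to\infty$ for some coercive convex $L$-smooth $f:\R^3\to\R$ and some $x_0$. In particular, $\err_K=\infty$ for all $K$.
\end{lemma}

Second, the numbers $K\delta_i$ cannot have a gap that is more than exponentially wide.

\begin{lemma}\label{lem:gap}
Let $LA\le4$, $t\ge64$ and $K\ge e^{80t}$. Suppose that no $K\delta_i$ lies in $(t,e^{80t}]$, and that the set $I=\{i:K\delta_i\le t\}$ satisfies $L\sum_{i\in I}a_i\ge1/t$. Then $\err_K>t/K^2$.
\end{lemma}

Together with Corollary~\ref{cor:tuning}, these lemmas give our main result.

\begin{theorem}\label{thm:minimax}
There are absolute constants $0<c<C$ such that for all $m\ge1$ and $K\ge1$
\[
c\,\frac{\ell_{m-1}(K)}{K^2}\ \le\ \inf_{\gamma\in(0,\infty)^m,\ \beta\in[0,1)^m}\err_K\ \le\ C\,\frac{\ell_{m-1}(K)}{K^2}.
\]
\end{theorem}

For $m=1$ this is the rate $1/K$ of \HB. For $m\ge1+\log^*K$ it is $1/K^2$. The latter is optimal, also in terms of $D$, among all methods that move in the span of past gradients (Appendix~\ref{app:span}). Conversely, $\ell_{m-1}(K)=\cO(1)$ forces $m\ge\log^*K-\cO(1)$.

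\section{Conclusion}

We found the best convex rate of \AggHB{} for every number of momentum vectors. On bounded level sets, aggregation improves $\cO(1/K)$ to the optimal $\cO(1/K^2)$ without changing any parameter during the run. Two features of this guarantee cannot be removed. By Theorem~\ref{thm:distance}(ii), $D$ cannot be replaced by $R_0$. By \eqref{eq:huber} below and $F_K\le F<\infty$, the parameters must depend on the horizon. We did not optimize the constants or run experiments, and we make no claim about the non-convex and linear rates of \cite{danilova}.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y.~Arjevani, O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
\bibitem{danilova} M.~Danilova. On the convergence analysis of aggregated heavy-ball method. arXiv:2203.02396, 2022.
\bibitem{drori} Y.~Drori, M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145, 2014.
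\bibitem{ghadimi} E.~Ghadimi, H.~R.~Feyzmahdavian, M.~Johansson. Global convergence of the heavy-ball method for convex optimization. European Control Conference, 2015.
\bibitem{goujaud} B.~Goujaud, A.~Taylor, A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem{hernanz} M.~Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.
\bibitem{kaluza} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 1928.
\bibitem{li} W.~Li, A.~J.~Salgado. Time fractional gradient flows: theory and numerics. arXiv:2101.00541, 2021.
\bibitem{lucas} J.~Lucas, S.~Sun, R.~Zemel, R.~Grosse. Aggregated momentum: stability through passive damping. ICLR, 2019.
\bibitem{ma} J.~Ma, J.~Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
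\bibitem{nesterov83} Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Dokl. Akad. Nauk SSSR} 269, 1983.
\bibitem{nesterov18} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{pasechnyuk} D.~Pasechnyuk-Vilensky, M.~Tak\'a\v{c}. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.
\bibitem{polyak} B.~T.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, 1964.
\bibitem{sun} T.~Sun, P.~Yin, D.~Li, C.~Huang, L.~Guan, H.~Jiang. Non-ergodic convergence analysis of heavy-ball algorithms. AAAI, 2019.
\bibitem{taylor} A.~Taylor, J.~Hendrickx, F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
\bibitem{vergara} V.~Vergara, R.~Zacher. Optimal decay estimates for time-fractional and other non-local subdiffusion equations via energy methods. arXiv:1310.0209, 2013.
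\bibitem{zames} G.~Zames, P.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:analysis}}\label{app}

Replacing $f$ by $f/L$ and $\gamma_i$ by $L\gamma_i$ does not change the iterates, so we take $L=1$. In the upper bounds we also take $x_*=0$ and $f(x_*)=0$. Let $G_k=\sum_{j<k}g_j$ and $Y_k^{(i)}=\sum_{j=0}^kV_j^{(i)}$, with $G_0=0$ and $Y^{(i)}_{-1}=0$. Summing \eqref{eq:method} gives
\begin{gather}
x_0-x_k=\sum_{j<k}F_{k-j}\,g_j=\sum_{j=0}^kh_jG_{k-j}=\sum_ia_iY_{k-1}^{(i)},\label{eq:unroll}\\
Y_k^{(i)}=\beta_iY_{k-1}^{(i)}+G_{k+1},\qquad V_k^{(i)}=G_{k+1}-\delta_iY_{k-1}^{(i)}.\label{eq:Y}
\end{gather}

\subsection{Proof of Lemma~\ref{lem:energy}}

(i) By the Cauchy--Schwarz inequality, $\|\sum_ia_iV_k^{(i)}\|^2\le F\sum_ia_i\delta_i\|V_k^{(i)}\|^2$. Since $F\le1$, the right inequality in \eqref{eq:interp} gives
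\[
f_{k+1}\le f_k-\sum_ia_i\la g_k,V_k^{(i)}\ra+\tfrac12\sum_ia_i\delta_i\|V_k^{(i)}\|^2 .
\]
It remains to substitute
\[
\la g_k,V_k^{(i)}\ra=\|V_k^{(i)}\|^2-\beta_i\la V_{k-1}^{(i)},V_k^{(i)}\ra\ge\delta_i\|V_k^{(i)}\|^2+\tfrac{\beta_i}2\big(\|V_k^{(i)}\|^2-\|V_{k-1}^{(i)}\|^2\big).
\]

(ii) The left inequality in \eqref{eq:interp} gives
\[
f_{k+1}\le f_k-\sum_ia_i\la g_{k+1},V_k^{(i)}\ra-\tfrac12\|g_{k+1}-g_k\|^2 .
\]
We insert $g_{k+1}=V_{k+1}^{(i)}-V_k^{(i)}+\delta_iV_k^{(i)}$ in the $i$-th term and obtain
\begin{equation}\label{eq:en1}
f_{k+1}+T_{k+1}\le f_k+T_k-\sum_ia_i\delta_i\|V_k^{(i)}\|^2+\tfrac12\sum_ia_i\|V_{k+1}^{(i)}-V_k^{(i)}\|^2-\tfrac12\|g_{k+1}-g_k\|^2 .
\end{equation}
Let $U_k=V_k^{(m)}-V_{k-1}^{(m)}$. Then $V_{k+1}^{(i)}-V_k^{(i)}=U_{k+1}+\delta_mV_k^{(m)}-\delta_iV_k^{(i)}$. Condition \eqref{C2} gives $A\delta_m\le a_m/3$ and $\delta_i\le1/3$, so
\begin{align}
\tfrac12\sum_ia_i\|V_{k+1}^{(i)}-V_k^{(i)}\|^2
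&\le\tfrac32A\|U_{k+1}\|^2+\tfrac32A\delta_m^2\|V_k^{(m)}\|^2+\tfrac32\sum_{i<m}a_i\delta_i^2\|V_k^{(i)}\|^2\notag\\
&\le\tfrac32A\|U_{k+1}\|^2+\tfrac12\sum_ia_i\delta_i\|V_k^{(i)}\|^2.\label{eq:en2}
\end{align}
Next, $U_{k+1}=\beta_mU_k+g_{k+1}-g_k$, so $\|U_{k+1}\|^2\le\beta_m\|U_k\|^2+\|g_{k+1}-g_k\|^2/\delta_m$ by convexity of the squared norm. As $\frac32A\le\delta_m^2/8$,
\begin{equation}\label{eq:en3}
W_{k+1}+\tfrac32A\|U_{k+1}\|^2\le\tfrac{\delta_m}4\big(1+\tfrac{\delta_m}2\big)\|U_{k+1}\|^2\le\big(1-\tfrac{\delta_m}2\big)W_k+\tfrac12\|g_{k+1}-g_k\|^2 .
\end{equation}
Adding \eqref{eq:en1}--\eqref{eq:en3} gives $E_{k+1}\le E_k-d_k$.

From $\|g_0\|^2\le2f_0\le R_0^2$ we get $E_0\le(1+A+\delta_m/2)f_0\le2f_0$. Finally, $g_k=U_k+\delta_mV_{k-1}^{(m)}$, and \eqref{C2} gives $d_k\ge\frac32A(\|U_k\|^2+\delta_m^2\|V_k^{(m)}\|^2)$. Therefore $\sum_k\|g_k\|^2\le\frac4{3A}\sum_kd_k\le2R_0^2/A$.\qed

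\subsection{Proof of Lemma~\ref{lem:apriori}}

Let $H(w)=\sum_jh_jw^j=\sum_ia_i/(1-\beta_iw)$. Kaluza's theorem \cite{kaluza} states that if all $h_j>0$ and $h_j^2\le h_{j-1}h_{j+1}$ for $j\ge1$, then
\[
\frac1{H(w)}=\frac1{h_0}-\sum_{j\ge1}c_jw^j\qquad\text{with all }c_j\ge0 .
\]
If $\beta_1>0$, its hypothesis holds by the Cauchy--Schwarz inequality. If $\beta_1=0$, the conclusion holds with $c_j=0$. Since $\operatorname{Re}H>0$ on the closed unit disc, $1/H$ is analytic in a neighborhood of that disc. Hence $r_k=1/h_0-\sum_{j=1}^kc_j$ is nonincreasing with limit $1/H(1)=1/F$. The generating function of $(r_k)$ is $1/((1-w)H(w))$, so
\begin{equation}\label{eq:sonine}
\sum_{j=0}^kh_jr_{k-j}=1\qquad(k\ge0).
\end{equation}
Taking $k=J$ gives $F_Jr_J\le1$, and summing over $k\le2J-2$ gives $F_J\sum_{k<J}r_k\le2J$. As $F_J\ge1/J$,
\begin{equation}\label{eq:r}
r_J\le J,\qquad\sum_{k<J}r_k\le2J^2 .
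\end{equation}

Inverting the convolution with $h$ in \eqref{eq:unroll} yields
\[
-G_k=r_k(x_k-x_0)+\sum_{j=1}^kc_j(x_k-x_{k-j}).
\]
We take the inner product with $g_k$. By \eqref{eq:interp}, $\la g_k,x_k-x_{k-j}\ra\ge f_k-f_{k-j}$, and
\[
\la g_k,x_k-x_0\ra\ge f_k-f_0,\qquad\la g_k,x_k-x_0\ra\ge f_k+\tfrac12\|g_k\|^2-\la g_k,x_0\ra .
\]
Put $q_k=\min\{r_k,r_J\}$, and use the last two inequalities with weights $r_k-q_k$ and $q_k$. Let $\Phi_k=\sum_{j<k}r_{k-1-j}f_j\ge0$, so that $\Phi_{k+1}-\Phi_k=r_kf_k+\sum_{j=1}^kc_j(f_k-f_{k-j})$. Since $G_{k+1}=G_k+g_k$, we obtain
\[
\tfrac12\|G_{k+1}\|^2-\tfrac12\|G_k\|^2+\Phi_{k+1}-\Phi_k\le(r_k-q_k)f_0+q_k\la g_k,x_0\ra+\tfrac12(1-q_k)\|g_k\|^2 .
\]
Let $P=JR_0$. We bound the partial sums of the three terms on the right.
\begin{itemize}
\item The first terms sum to at most $2J^2f_0\le P^2$ by \eqref{eq:r}.
\item The sequence $q_k$ is positive and nonincreasing, with $q_0=r_J\le J$. Summation by parts gives $\la\sum_{j<k}q_jg_j,x_0\ra\le P\max_{j\le k}\|G_j\|$.
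\item Under \eqref{C1} the third terms are nonpositive, because $q_k\ge1/F\ge1$. Under \eqref{C2} they sum to at most $R_0^2/A$ by Lemma~\ref{lem:energy}. This is at most $P^2$, because $AJ^2\ge JF_J\ge1$.
\end{itemize}
Thus $\frac12\|G_k\|^2+\Phi_k\le2P^2+P\max_{j\le k}\|G_j\|$ for all $k$. It follows that $\|G_k\|\le(1+\sqrt5)P\le4P$ and then $\Phi_k\le6P^2$.

By \eqref{eq:Y}, $\|Y_k^{(i)}\|\le4P/\delta_i$ and $\|V_k^{(i)}\|\le8P$. By \eqref{eq:sonine}, $\sum_{k<K}f_k=\sum_{j<K}h_j\Phi_{K-j}\le6P^2F_K$.\qed

\subsection{Proof of Theorem~\ref{thm:distance}}

(i) By Lemma~\ref{lem:energy}, $f_k\le R_0^2$ for all $k$, and so $f(\overline x_K)\le R_0^2$. For $K\le J$ we have $J^2F_K/K\ge JF_J\ge1$, so $\Psi_K=1$. It therefore suffices to prove the bound $40P^2F_K/K$ for $K\ge J$, where $P=JR_0$. For $\overline x_K$ it follows from Jensen's inequality, Lemma~\ref{lem:apriori} and $F_{K+1}/(K+1)\le F_K/K$.

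For the last iterate we use Lemmas~\ref{lem:energy} and~\ref{lem:apriori} and the inequality $1-k\delta_i\le\beta_i^k$. Under \eqref{C1}, for $k\ge1$,
\[
k\widetilde E_k-(k-1)\widetilde E_{k-1}\le f_k+\tfrac12\sum_ia_i(1-k\delta_i)\|V_{k-1}^{(i)}\|^2\le f_k+32P^2h_k .
\]
We sum over $k=1,\dots,K$ and add $\widetilde E_K\le f_0$. This gives $(K+1)\widetilde E_K\le38P^2F_{K+1}$, and so $f_K\le38P^2F_K/K$.

Under \eqref{C2}, for $k\ge0$,
\[
(k+1)E_{k+1}-kE_k\le E_k-(k+1)d_k\le f_k+W_k+32P^2h_k .
\]
Here $\sum_kW_k\le2R_0^2/\delta_m\le R_0^2/\sqrt A\le JR_0^2\le P^2F_J\le P^2F_K$. Summing over $k<K$ gives $f_K\le E_K\le39P^2F_K/K$.

(ii) By scaling we take $x_0=R_0=1$. Both functions below have $f(0)=0$ and $x_*=0$.

First let $f'(x)=\max\{-\sigma,\min\{x,\sigma\}\}$ with $\sigma=1/(2\max\{1,KF_K\})$. By \eqref{eq:unroll} and induction, $x_k=1-\sigma\sum_{j\le k}F_j\ge1/2$ for $k\le K$. As $f(x)\ge\sigma|x|/2$ for $|x|\ge\sigma$,
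\begin{equation}\label{eq:huber}
\min\{f(x_K),f(\overline x_K)\}\ge\frac18\min\Big\{1,\frac1{KF_K}\Big\},\qquad\text{and here }D=R_0=1 .
\end{equation}
If $K<J$, then $KF_K<1$. If $JF_K<36$, then $1/(KF_K)\ge J^2F_K/(36^2K)$. In both cases the right side of \eqref{eq:huber} is at least $2^{-14}\Psi_K$.

Now let $K\ge J$ and $JF_K\ge36$. Take $f'(x)=\max\{-\sigma,\min\{x,1/2\}\}$ with $\sigma=J/(36K)$. Since $kF_k<1$ for $k<J$, induction gives $x_k\ge1/2$ and $g_k=1/2$ for $k<J$. All gradients are at least $-\sigma$, and $F_j\ge jF_K/K$ for $j\le K$. Hence, for $k\le K$,
\[
x_k\le1+\sigma KF_K-\frac{F_K}{2K}\sum_{j<J}(k-j)_+\le\frac{JF_K}{18}-JF_K\frac{k(k+1)}{4K^2}.
\]
The second step uses $\sum_{j<J}(k-j)_+\ge\frac JK\sum_{j<K}(k-j)_+$. The average of $k(k+1)$ over $k=0,\dots,K$ is at least $K^2/3$. So both $x_K$ and $\overline x_K$ are at most $-JF_K/36\le-1$, and at both points $f\ge\sigma JF_K/72=J^2F_K/(2592K)$.

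Finally, $\Psi_K\ge1/K$, because $\Psi_K=1$ for $K\le J$ and $J^2F_K\ge J^2F_J\ge1$ for $K\ge J$.\qed

\subsection{Proof of Lemma~\ref{lem:close}}

Lemma~\ref{lem:energy} gives $f_k\le2f_0$. By convexity $f(x_k/2)\le f_0$, so $\|x_k\|\le2D$. By \eqref{eq:unroll}, $\|\sum_ia_iY_j^{(i)}\|\le3D$ for all $j$.

Let $Z_j^{(i)}=Y_j^{(1)}-Y_j^{(i)}$. From \eqref{eq:Y},
\begin{equation}\label{eq:Z}
Z_j^{(i)}=\beta_iZ_{j-1}^{(i)}+(\delta_i-\delta_1)Y_{j-1}^{(1)} .
\end{equation}
Fix $k$ and put $M=\max_{j\le k}\|Y_j^{(1)}\|$. The two coefficients in \eqref{eq:Z} are nonnegative and sum to at most $1$, so $\|Z_j^{(i)}\|\le M$ for $j\le k$. The identity
\[
AY_j^{(1)}=\sum_ia_iY_j^{(i)}+\sum_{i\ge2}a_iZ_j^{(i)}
\]
now gives $AM\le3D+(A-a_1)M$, that is, $M\le3D/a_1$. Using \eqref{eq:Z} again,
\[
\|V_k^{(1)}-V_k^{(i)}\|=\|Z_k^{(i)}-Z_{k-1}^{(i)}\|\le2\delta_iM\le6\delta_iD/a_1 .
\]
The claim follows from the triangle inequality and $\delta_l\le\delta_i$.\qed

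\subsection{Proof of Lemma~\ref{lem:halving}}

Define
\[
M_k=A\|V_k^{(1)}\|^2+\sum_la_l\|V_k^{(l)}\|^2+W_k,\qquad\overline M=\frac1N\sum_{k=s}^{s+N}M_k .
\]
Fix $i$. For $l\le i$, Lemma~\ref{lem:close} gives $\|V_k^{(l)}\|^2\le2\|V_k^{(i)}\|^2+288\,\delta_i^2D^2/a_1^2$. Therefore
\[
M_k\le4A\|V_k^{(i)}\|^2+\sum_{l>i}a_l\|V_k^{(l)}\|^2+W_k+\frac{\tau_i}{16}\le\frac{8d_k}{b_i\delta_i}+\frac{\tau_i}{16}.
\]
For $i=1$, Lemma~\ref{lem:close} is not needed and the term $\tau_1/16$ can be dropped. Since $\sum_{k\ge s}d_k\le\eta$,
\begin{equation}\label{eq:Mbar}
\overline M\le\frac{8\eta}{Nb_i\delta_i}+\frac{\tau_i}{16},\qquad\overline M\le\frac{8\eta}{Nb_1\delta_1}.
\end{equation}

Next we bound the function values. By convexity and \eqref{eq:method},
\[
f_{k+1}\le\la g_{k+1},x_{k+1}\ra=\la V_{k+1}^{(1)},x_{k+1}\ra-\la V_k^{(1)},x_k\ra+\sum_la_l\la V_k^{(1)},V_k^{(l)}\ra+\delta_1\la V_k^{(1)},x_{k+1}\ra .
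\]
The sum over $l$ is at most $M_k/2$, and the last term is at most $2\delta_1D\sqrt{M_k/A}$. For $k\ge s$ we have $T_k\le\eta$, so $|\la V_k^{(1)},x_k\ra|\le2D\sqrt{2\eta/a_1}$. We add $T_{k+1}+W_{k+1}\le M_{k+1}$ and average over $k=s,\dots,s+N-1$. As $E_k$ is nonincreasing and the square root is concave,
\begin{equation}\label{eq:window}
E_{s+N}\le\frac{6D}N\sqrt{\frac\eta{a_1}}+2\overline M+2\delta_1D\sqrt{\frac{\overline M}A}.
\end{equation}

In case (a), $D/\sqrt{a_1}\le\sqrt{\tau_i}/(96\delta_i)\le\sqrt\eta/(96\delta_i)$, so the first term of \eqref{eq:window} is at most $\eta/(Nb_i\delta_i)$. The last term is at most $\overline M+\delta_1^2D^2/A\le\overline M+\tau_i/16$. The first bound in \eqref{eq:Mbar} gives
\[
E_{s+N}\le\frac{25\eta}{Nb_i\delta_i}+\frac{\tau_i}4\le\frac\eta2 .
\]
In case (b), $N\ge1024D/\sqrt{a_1\eta}$ by the arithmetic--geometric mean inequality. The second bound in \eqref{eq:Mbar} gives
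\[
E_{s+N}\le\frac{6\eta}{1024}+\frac{16\eta}{Nb_1\delta_1}+2\sqrt{\frac{8\delta_1D^2\eta}{Na_1}}\le\frac{6\eta}{1024}+\frac\eta{32}+\frac\eta4\le\frac\eta2 .
\]
This proves both cases.\qed

\subsection{Proof of Theorem~\ref{thm:level}}

Let $\eta_j=2^{-j}D^2$. We have $E_0\le\eta_0$, and $f_k\le E_k$ with $E_k$ nonincreasing. So it suffices to add up the numbers of steps that Lemma~\ref{lem:halving} needs to pass from $\eta_j$ to $\eta_{j+1}$, over all $j$ with $\eta_j>\varepsilon$. All these levels are below $\tau_{m+1}$, because $A\le1$.

For $1\le i\le m$, at most $1+2\log_2(\delta_{i+1}/\delta_i)$ levels lie in $[\tau_i,\tau_{i+1})$. By case (a), each of them costs $\cO(1/(b_i\delta_i))$ steps.

By case (b), a level in $(\varepsilon,\tau_1)$ costs $\cO\big(\frac1{b_1\delta_1}+\frac{\delta_1D^2}{a_1\eta_j}\big)$ steps. The second summands form a geometric progression with sum $\cO(\delta_1D^2/(a_1\varepsilon))$. The first summand exceeds the second only if $\eta_j>\delta_1^2D^2/A=(b_1/96)^2\tau_1$, which holds for $\cO(\ln(2/b_1))$ of these levels. Adding all contributions gives \eqref{eq:complexity}.\qed

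\subsection{Proof of Corollary~\ref{cor:tuning}}

Write $\ell_j=\ell_j(K)$ and let $\Lambda\ge1$. Since $\ell_j$ is nonincreasing in $j$, we have $\delta_1\le\dots\le\delta_{m-1}\le\Lambda4^{\log^*K}\ell_1/K$. The last quantity tends to $0$ as $K\to\infty$. So $\delta_{m-1}\le\delta_m$ once $K_0$ is large in terms of $\Lambda$ and $b$, and then \eqref{C2} holds.

For $i<m$ we have $\delta_{i+1}/\delta_i\le4\ell_{m-i-1}$; for $i=m-1$ this follows from $\delta_m/\delta_{m-1}\le K=\ell_0$. Hence
\[
\frac1{b_i\delta_i}\ln\frac{2\delta_{i+1}}{b_i\delta_i}\le\frac{2^{-i}K}{b\Lambda\ell_{m-i}}\Big(\ln\frac{2^{i+3}}b+\ell_{m-i}\Big)=\cO_b\Big(\frac{i\,2^{-i}K}\Lambda\Big).
\]
The term $i=m$ is $\cO_b(1)$. Thus \eqref{eq:complexity} is
\[
\cO_b\Big(\frac{\Lambda\ell_{m-1}D^2}{K\varepsilon}+\frac K\Lambda+1\Big).
\]
Choose $\Lambda$, and then $K_0$, so that the last two terms contribute at most $K/2$. The first term contributes at most $K/2$ for some $\varepsilon=\cO_b(\ell_{m-1}D^2/K^2)$.\qed

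\subsection{Proof of Lemma~\ref{lem:diverge}}

Vectors with equal $\beta_i$ can be merged by adding their $a_i$, so we assume that the $\beta_i$ are distinct. We identify $\R^2$ with $\mathbb C$ and put
\[
\xi(z)=-1-\sum_i\frac{a_iz}{(z-1)(z-\beta_i)} .
\]

\emph{Step 1: choice of a frequency.} We claim that $\xi(z)\ne0$ and $|\arg\xi(z)|<\pi/N$ at $z=e^{\mathrm i\theta}$, $\theta=2\pi/N$, for some integer $N\ge2$. If $A>4$, take $N=2$; then $\xi(-1)\ge A/4-1>0$.

Otherwise $A\le4$ and $\delta_m\le A/40$. Take $N=\lceil4\pi/\sqrt A\rceil$, so that $7\le N\le15/\sqrt A$. On the unit circle $z/(z-1)^2=-1/|z-1|^2$, and therefore
\[
|z-1|^2\xi(z)=\big(A-|z-1|^2\big)-\sum_i\frac{a_i\delta_i}{z-\beta_i}.
\]
The bracket is at least $A-\theta^2\ge3A/4$. Since $|z-\beta_i|\ge\sin\theta\ge4/N$, the sum has modulus at most $A\delta_mN/4$. The ratio of the two is at most $\delta_mN/3<2/N\le\sin(\pi/N)$, which proves the claim.

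By continuity the claim persists at $z=\rho e^{\mathrm i\theta}$ for some $\rho>1$. Fix this $z$ and write $1/\xi(z)=p(1+\mathrm i\kappa)$ with $p>0$. Then $\kappa=0$ if $N=2$, and $|\kappa|<\tan(\pi/N)$ otherwise.

\emph{Step 2: an expanding spiral.} Put $g_k=z^k/\xi(z)$ for $k\ge m$. Choose $g_0,\dots,g_{m-1}\in\mathbb C$ solving the Vandermonde system
\[
\sum_{j<m}\beta_i^{m-1-j}g_j=\frac{z^m}{(z-\beta_i)\xi(z)},\qquad i=1,\dots,m .
\]
Run \eqref{eq:method} with $g_k$ in place of $\nabla f(x_k)$. For $k\ge m$ we get $V_k^{(i)}=zg_k/(z-\beta_i)$, and hence $x_{k+1}-x_k=(1+\xi(z))(g_{k+1}-g_k)$. Choose $x_0$ so that $x_m=(1+\xi(z))g_m$. Then $y_k:=x_k-g_k$ equals $z^k$ for all $k\ge m$.

Let $q(y)=p|y|^2/2$ and
\[
\Delta_{kl}=q(y_l)-q(y_k)-\la g_k,y_l-y_k\ra=\tfrac p2|y_l-y_k|^2-\la g_k-py_k,\,y_l-y_k\ra .
\]
For $k\ge m$ the last inner product equals $p\kappa\la\mathrm iy_k,y_l\ra$. So for $k,l\ge m$ and $\alpha=(l-k)\theta$,
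\[
\Delta_{kl}\ge p\rho^{k+l}(1-\cos\alpha-\kappa\sin\alpha)\ge0 .
\]
Indeed, if $\sin\alpha\ne0$, then $(1-\cos\alpha)/|\sin\alpha|=|\tan(\alpha/2)|\ge\tan(\pi/N)$. If one index is below $m$ and the other is $j\to\infty$, then $\Delta_{kl}\sim\frac p2\rho^{2j}$. Hence $\Delta_{kl}<0$ for only finitely many pairs, and all of them have $k\ne l$.

\emph{Step 3: a third coordinate.} Let $u_k$ be the iterates of \eqref{eq:method} on $\lambda u^2/2$ with $u_0=1$. As a polynomial in $\lambda$, $u_k$ has degree exactly $k$, with leading coefficient $(-A)^k$. So we can fix $\lambda\in(0,1)$ for which the $u_k$ are pairwise distinct.

Append the coordinates $Mu_k$, $\lambda Mu_k$ and $(1-\lambda)Mu_k$ to $x_k$, $g_k$ and $y_k$, respectively. Add to $q$ the term $\frac\lambda{2(1-\lambda)}v^2$, where $v$ is the new coordinate. The recursion \eqref{eq:method} and the relation $y_k=x_k-g_k$ still hold. The quantity $\Delta_{kl}=q(y_l)-q(y_k)-\la g_k,y_l-y_k\ra$ increases by $\frac12\lambda(1-\lambda)M^2(u_l-u_k)^2$. For large $M$, all $\Delta_{kl}$ are therefore nonnegative.

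\emph{Step 4: the function.} Define on $\R^3$
\[
\varphi(y)=\max\Big\{q(y),\ \sup_k\big[q(y_k)+\la g_k,y-y_k\ra\big]\Big\},\qquad f(x)=\min_y\Big\{\varphi(y)+\tfrac12\|x-y\|^2\Big\}.
\]
The function $\varphi$ is closed and convex. Since $\Delta_{kl}\ge0$, we have $\varphi(y_k)=q(y_k)$ and $g_k\in\partial\varphi(y_k)$. Its Moreau envelope $f$ is therefore convex and $1$-smooth, with $\nabla f(x_k)=g_k$ and $f(x_k)=q(y_k)+\frac12\|g_k\|^2\to\infty$. It is coercive, because $\varphi\ge q$ and $q$ is positive definite. Thus $(x_k)$ is the trajectory of \AggHB{} on $f$, and $0<D<\infty$.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Take $f(x)=\lambda x^2/2$ with $\lambda=e^{45t}/K^2$, and $x_{-1}=x_0=1$, so that $D=1$. We show that the energy stays large for $2K$ steps, and that at some step $k\ge K$ almost all of it is potential.

\emph{Step 1: the energy stays large.} For $k\ge-1$ let
\[
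\mathcal E_k=\lambda x_kx_{k+1}+\tfrac12\sum_ia_i(1+\beta_i)(V_k^{(i)})^2 .
\]
Multiply $x_{k+1}-x_{k-1}=-\sum_ia_i(V_k^{(i)}+V_{k-1}^{(i)})$ by $\lambda x_k$, and use in the $i$-th term that $\lambda x_k=\frac{1+\beta_i}2(V_k^{(i)}-V_{k-1}^{(i)})+\frac{\delta_i}2(V_k^{(i)}+V_{k-1}^{(i)})$. This gives
\begin{equation}\label{eq:quad}
\mathcal E_{k-1}-\mathcal E_k=\tfrac12\sum_ia_i\delta_i\big(V_k^{(i)}+V_{k-1}^{(i)}\big)^2,\qquad\mathcal E_{-1}=\lambda .
\end{equation}
Let $T_k$ be as in Lemma~\ref{lem:energy}. Since $\lambda A\le1/4$, we have $|\lambda x_k(x_{k+1}-x_k)|\le2\sqrt{\lambda Af_kT_k}\le\frac12(f_k+T_k)$. Therefore
\begin{equation}\label{eq:equiv}
\tfrac12(f_k+T_k)\le\mathcal E_k\le3(f_k+T_k).
\end{equation}
In particular $|x_k|\le2$ and $T_k\le2\mathcal E_k\le2\lambda$. For $i\notin I$ it follows that
\begin{equation}\label{eq:fast}
|V_k^{(i)}|\le2\lambda/\delta_i\le2e^{-35t}/K .
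\end{equation}
In \eqref{eq:quad}, the indices $i\in I$ contribute at most $\frac{2t}K(T_k+T_{k-1})\le\frac{8t}K\mathcal E_{k-1}$. The other indices contribute at most $\sum_{i\notin I}8a_i\lambda^2/\delta_i\le32\lambda e^{-35t}/K$. Hence, for $k<2K$,
\begin{equation}\label{eq:large}
\mathcal E_k\ge\lambda\Big[\Big(1-\frac{8t}K\Big)^{2K}-64e^{-35t}\Big]\ge\lambda\big[e^{-32t}-64e^{-35t}\big]\ge\frac{e^{13t}}{2K^2}.
\end{equation}

\emph{Step 2: a turning point.} Let $v_k=\sum_{i\in I}a_iV_k^{(i)}$. By \eqref{eq:unroll} and \eqref{eq:fast}, for $k<2K$,
\begin{equation}\label{eq:mean}
\Big|\sum_{j\le k}v_j\Big|=\Big|\sum_{i\in I}a_iY_k^{(i)}\Big|\le|x_0-x_{k+1}|+16e^{-35t}\le4 .
\end{equation}
Also $|v_k-v_{k-1}|\le A\lambda|x_k|+\frac tK\sqrt{2AT_{k-1}}\le8\lambda+4t\sqrt\lambda/K\le1/K$. If $v_K,\dots,v_{2K-1}$ are all positive or all negative, then by \eqref{eq:mean} one of them has modulus at most $8/K$. Otherwise one of them has modulus at most $1/K$. In both cases there is $k_*\in[K,2K)$ with $|v_{k_*}|\le8/K$.

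\emph{Step 3: all momenta are small at the turning point.} Let $M_k=\max_{i\in I}|Y_k^{(i)}|$. By \eqref{eq:Y},
\[
|V_k^{(i)}-V_k^{(l)}|\le\frac{2t}KM_{k-1}\qquad(i,l\in I).
\]
Summing over time gives $|Y_k^{(i)}-Y_k^{(l)}|\le\frac{2t}K\sum_{j<k}M_j$. For $k<2K$, by \eqref{eq:mean} and $\sum_{i\in I}a_i\ge1/t$, the $a_i$-weighted mean of the $Y_k^{(i)}$, $i\in I$, has modulus at most $4t$. So $M_k\le4t+\frac{2t}K\sum_{j<k}M_j$, and by induction $M_k\le4t(1+2t/K)^k\le4te^{4t}$.

The weighted mean of the $V_{k_*}^{(i)}$, $i\in I$, has modulus at most $8t/K$. Hence
\[
|V_{k_*}^{(i)}|\le\frac{8t+8t^2e^{4t}}K\le\frac{e^{5t}}K\qquad(i\in I).
\]
By \eqref{eq:fast} the same bound holds for $i\notin I$, so $T_{k_*}\le2e^{10t}/K^2$. Now \eqref{eq:equiv} and \eqref{eq:large} give $f_{k_*}\ge(e^{13t}/6-2e^{10t})/K^2>t/K^2$.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Repeating one $\beta_i$ and splitting its weight $a_i$ does not change the iterates, so the infimum is nonincreasing in $m$. By Theorem~\ref{thm:distance}(i), gradient descent ($m=1$, $\beta_1=0$, $\gamma_1=1$) has $\err_K\le40/K$. This settles the case $m=1$, and also the case $K<K_0$ for any absolute constant $K_0\ge3$. In the remaining case, apply Corollary~\ref{cor:tuning} with $b=1/2$ and $m'=\min\{m,1+\log^*K\}$ vectors, and note that $\ell_{m'-1}(K)=\ell_{m-1}(K)$.

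\emph{Lower bound.} Fix a tuning with $Q=K^2\err_K<\infty$. By Lemma~\ref{lem:diverge}, $A\le4$ and $\delta_m>A/40$. If $KF_K\le1$, then \eqref{eq:huber} gives $Q\ge K^2/8\ge\ell_{m-1}(K)/8$. Otherwise it gives
\begin{equation}\label{eq:FK}
F_K\ge\frac K{8Q}.
\end{equation}
For $m=1$ we have $F_K\le A/\delta_1<40$, so $Q\ge K/320$, as required.

Let $m\ge2$. Since $F_K\le4K$, \eqref{eq:FK} gives $Q\ge1/32$. Put $t_0=2048Q\ge64$ and $t_{j+1}=e^{80t_j}$. We have
\[
\frac{256K}{t_0}\le F_K\le\sum_ia_i\min\Big\{K,\frac1{\delta_i}\Big\}\le K\sum_{i:\,K\delta_i\le t_0}a_i+\frac{4K}{t_0}.
\]
So the indices with $K\delta_i\le t_0$ have total weight at least $1/t_0$. In particular $K\delta_1\le t_0$ and $A\ge1/t_0$.

We claim that $K\delta_{j+1}\le t_j$ for all $j<m$. Otherwise there is $j\ge1$ with $K\delta_j\le t_{j-1}$ and $K\ge K\delta_{j+1}>t_j$. Then Lemma~\ref{lem:gap} applies with $t=t_{j-1}$ and gives $Q>t_{j-1}\ge2048Q$, a contradiction.

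It follows that $K/(40t_0)\le KA/40<K\delta_m\le t_{m-1}$. Since $40t_0\le t_{m-1}$, we get $K\le t_{m-1}^2$, and so $\ell_1(K)\le160t_{m-2}$. Applying $\ln(160t_j)\le160t_{j-1}$ repeatedly, we arrive at $\ell_{m-1}(K)\le160t_0=160\cdot2048\,Q$.\qed

\subsection{Optimality of the Rate $LD^2/K^2$}\label{app:span}

We use a variant of Nesterov's chain function \cite[Section~2.1.2]{nesterov18}. On $\R^{2K}$ let
\[
f(x)=\frac18\sum_{j=1}^{2K}\big([x]_j-[x]_{j+1}-1\big)^2,\qquad[x]_{2K+1}=0,
\]
and $x_0=0$. This function is convex and $1$-smooth, with $f(x_*)=0$ and $f(x_0)=K/4$. Suppose that $x_k\in\operatorname{span}\{g_0,\dots,g_{k-1}\}$ for all $k$. By induction only the first $k$ coordinates of $x_k$ can be nonzero, so $f(x_K)\ge K/8$.

If $f(x)\le f(x_0)$, the squares of the $2K$ residuals sum to at most $2K$. Each coordinate of $x-x_*$ is a sum of some of these residuals, so its modulus is at most $2K$. Hence $D^2\le8K^3$, and $f(x_K)\ge D^2/(64K^2)$.\qed

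\end{document}
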